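\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Communication Complexity Bounds the Sample Complexity of the Margin of Victory for Every Voting Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey and Narahari showed, by separate arguments for several common voting rules, that a small random sample of the votes suffices to estimate the margin of victory. We prove a bound that applies to every voting rule.

Suppose that two parties who share the $n$ votes can find the outcome by exchanging $s$ bits, however the votes are divided. Then $O((s+\log\frac1\delta)/\eps^2)$ random votes determine the margin of victory within $\eps n$ with probability $1-\delta$. This holds for all $n$ if the rule is anonymous, and for $n=\Omega((s+\log\frac1\delta)/\eps^3)$ otherwise. It remains true if $s$ is the nondeterministic communication complexity, or the logarithm of the rank of the communication matrix. All three statements follow from a bound in terms of one linear algebraic parameter, and that bound is optimal up to a constant factor. We also characterize the anonymous rules whose sample complexity is polynomial in $1/\eps$ and independent of the numbers of voters and candidates.
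\end{abstract}

\section{Introduction}

A voting rule turns $n$ votes over $m$ candidates into an outcome. The \emph{margin of victory} counts the votes that someone would have to alter to obtain a different outcome. Dey and Narahari~\cite{DN} asked how many votes one has to inspect to estimate this number. They gave estimators for scoring rules and for the approval, Bucklin, maximin, and Copeland rules. They closed by asking which rules have a sample complexity that depends on neither $m$ nor $n$. This paper studies what it is about a voting rule that makes such estimation possible.

\subsection{Motivation}

The size of a poll or of a post election audit depends on the margin of victory, which is unknown when sampling begins. The estimators in~\cite{DN} compare the margin with a gap between scores, and then estimate the scores. Many important rules offer no such gap. An instant runoff election can have a large margin although most of its rounds are nearly tied, so a sample need not reproduce the elimination order. Also, the counts that determine the outcome need not determine the margin, because the margin depends on which votes are available to be changed. One can always learn the frequency of every ranking, but there are $m!$ rankings.

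Rules used in practice do have something in common. Their votes are stored in different places, and the outcome is found by exchanging a modest amount of information. We show that this property alone makes the margin of victory easy to sample.

\subsection{Our Contributions}

Write $M(x)$ for the margin of victory of an election $x$.

\begin{definition}[$(c,\eps,\delta)$--MoV, \cite{DN}]
The task is to output a number that, with probability at least $1-\delta$, differs from $M(x)$ by at most $cM(x)+\eps n$.
\end{definition}

All our algorithms have $c=0$. Their cost is governed by a parameter $K(\ell)$ of the rule, which we call its \emph{cut dimension} (Definition~\ref{def:K}). Suppose that Alice holds at most $\ell$ votes and Bob holds the rest. Then $\log_2K(\ell)$ is at most the deterministic communication complexity of finding the outcome. It is also at most the nondeterministic complexity of refuting a wrong outcome, and at most the logarithm of the rank of the communication matrix. Table~\ref{tab} lists our upper bounds.

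\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|p{6.3cm}|l|l|}\hline
\textbf{Voting rule}&\multicolumn{2}{c|}{\textbf{Samples that suffice for $(0,\eps,\delta)$--MoV}}\\\hline\hline
Every anonymous rule&any $\ell\ge\frac4{\eps^2}\ln\frac{2K(\ell)^2}\delta$&Theorem~\ref{thm:anon}\\\hline
Every rule$^\dagger$&any $\ell\ge\frac{256}{\eps^2}\ln\frac{2K(2\ell)^2}\delta$&Theorem~\ref{thm:general}\\\hline\hline
Kemeny, Slater, ranked pairs, and every other function of the pairwise margins&$O\big(\eps^{-2}(m^2\log\frac m\eps+\log\frac1\delta)\big)$&Corollary~\ref{cor:tally}\\\hline
Instant runoff, Coombs, multi-seat STV with fixed precision&$O\big(\eps^{-2}(m^2\log\frac m\eps+\log\frac1\delta)\big)$&Corollary~\ref{cor:tally}\\\hline
Chamberlin--Courant and proportional approval voting with $k$ seats&$O\big(\eps^{-2}(k\log m+\log\frac1{\eps\delta})\big)$&Corollary~\ref{cor:tally}\\\hline
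Every function of $d$ weighted yes/no counts with weights in $\{0,\dots,B\}$ $^\dagger$&$O\big(\eps^{-2}(d\log\frac{Bd}\eps+\log\frac1\delta)\big)$&Corollary~\ref{cor:tally}\\\hline
\end{tabular}
\caption{Upper bounds. $\dagger$ The number of samples is assumed to be at most $\eps n/2$.}\label{tab}
\end{table}

\begin{itemize}
\item Our main result bounds the sample complexity of every rule by its cut dimension (Theorems~\ref{thm:anon} and~\ref{thm:general}). The rule need not be anonymous, neutral, monotone, or homogeneous, and the number of possible ballots does not enter. For anonymous rules, the estimator repeats the sample until there are $n$ votes and returns the margin of that election.
\item The bound is optimal up to a constant factor as a function of the cut dimension, $\eps$, and $\delta$. No such bound holds in terms of randomized communication complexity (Theorems~\ref{thm:lb} and~\ref{thm:rand}).
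\item We answer the characterization question of~\cite{DN} for anonymous rules, $c=0$, and bounds polynomial in $1/\eps$. Such a bound holds independently of $m$ and $n$ if and only if, on elections that use only $k$ given ballots, two parties can approximate the margin within $\eta n$ deterministically with $\mathrm{poly}(\log k,1/\eta)$ bits (Theorem~\ref{thm:char}).
\end{itemize}

These results concern the number of samples. We make no claim about running time, and we do not claim that the lower four rows of Table~\ref{tab} are optimal for the individual rules.

\subsection{Related Work and Discussion}

The closest work is~\cite{DN}. It uses $O(\eps^{-2}\log\frac m\delta)$ samples and obtains $c=0$ for approval and $k$-approval, $c=\frac13$ for scoring rules, Bucklin, and maximin, and a value of $c$ that tends to $1$ with $m$ for Copeland. Bhattacharyya and Dey~\cite{BD} predict the winner under the promise that the margin is at least $\eps n$. They use $O(\eps^{-2}m!^2\log\frac{m!}\delta)$ samples for a general homogeneous rule and $O(\eps^{-2}m^2(m+\log\frac1\delta))$ for instant runoff. Our estimators solve their problem as well. Dey, Kar, and Sanyal~\cite{DKS} treat district based elections, and Xia~\cite{Xia} computes margins when all votes are known.

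The communication complexity of voting rules was studied by Conitzer and Sandholm~\cite{CS}. The one-way version, in which part of the electorate is summarized, is the compilation complexity of Chevaleyre et al.~\cite{CLMR}; see also~\cite{XC}. Sampling is a familiar way to save communication, in elections~\cite{FT} and in property testing~\cite{BBM}. Our implication runs in the other direction, and we know of no earlier general result of this form.

In property testing, Blais and Yoshida~\cite{BY} showed that the properties of Boolean strings that are testable from a constant number of samples are essentially those determined by the numbers of ones in a constant number of parts. A property with $k$ such parts has $K(\ell)\le(\ell+1)^k$, so it is a special case of our setting. Newman~\cite{New02} gave query based testers for oblivious read-once branching programs of constant width. Our bound in terms of rank would follow, with a polynomial loss, from our bound in terms of communication together with the log-rank conjecture. The best general conversion that we know of gives only $O(\sqrt{\mathrm{rank}})$ bits~\cite{ST}, so we prove the rank bound directly.

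We borrow several ideas. Exchanging a sample with a second sample by random signs goes back to Vapnik and Chervonenkis~\cite{VC}. Replacing part of an input by an equivalent part is standard, and Feldman et al.~\cite{FMSSS} use it for symmetric functions. Concentration of measure is applied to the inputs that share a message in work on the gap Hamming problem~\cite{BCRVW}. John's theorem is applied to low rank Boolean matrices in~\cite{LMSS}. The two point inequality in Lemma~\ref{lem:matrix} is a matrix Kantorovich inequality~\cite{MO}. Lemma~\ref{lem:protocol} follows the derandomization argument of~\cite{New91}.

\medskip\noindent\textbf{Organization.} Section~\ref{sec:prelim} defines the cut dimension. Section~\ref{sec:lb} contains the lower bounds, Section~\ref{sec:alg} the algorithms, and Section~\ref{sec:char} the characterization. Section~\ref{sec:con} lists open problems.

\section{Preliminaries}\label{sec:prelim}

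Let $X$ be a finite set of ballots, for example all rankings or all subsets of the candidates. An \emph{election} is a vector $x\in X^n$. A \emph{voting rule} is a map $r$ from $X^n$ onto a set $\mathcal O$ of at least two outcomes. An outcome may be a winner, a set of tied winners, or anything else. The rule is \emph{anonymous} if permuting the votes never changes the outcome. We write $\dist$ for Hamming distance and $\log$ for $\log_2$. The parameters $\eps,\delta,\eta$ lie in $(0,\frac12]$.

For $o\in\mathcal O$, let
\[M_o(x)=\min\{\dist(x,z):r(z)\ne o\}.\]
The margin of victory is $M(x)=M_{r(x)}(x)$. Since $M_o(x)=0$ for $o\neq r(x)$, we also have $M(x)=\max_oM_o(x)$. We compare elections by the pseudometric
\[\Delta(x,z)=\max_{o\in\mathcal O}|M_o(x)-M_o(z)|.\]
It follows from the definitions that
\begin{equation}\label{eq:delta}
|M(x)-M(z)|\le\Delta(x,z)\le\dist(x,z),\qquad
\Delta(x,z)=\max\{M(x),M(z)\}\ \text{ if }r(x)\ne r(z).
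\end{equation}
So an election $\hat x$ with $\Delta(x,\hat x)\le\eps n$ gives the margin of $x$ within $\eps n$. It also has the same outcome as $x$ whenever either margin exceeds $\eps n$.

Our algorithms draw voters uniformly without replacement and see their identities and votes. Our lower bounds allow the voters to be chosen adaptively. For an anonymous rule these models are equivalent. Indeed, one can run an adaptive algorithm on a random reordering of $x$, which has the same margin. Each new vote that it reads is then a uniform draw from the unread votes.

\subsection{Cut Dimension}

For $U\subseteq[n]$, write an election as $(\alpha,y)$, where Alice holds $\alpha\in X^U$ and Bob holds $y\in X^{[n]\setminus U}$. The \emph{sections} at $U$ are the sets
\[Z_{o,y}=\{\alpha\in X^U:r(\alpha,y)\ne o\}.\]
The \emph{communication matrix} $A_U$ has a row for each $\alpha$ and a column for each pair $(o,y)$. That column is the indicator function of $Z_{o,y}$.

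\begin{definition}\label{def:K}
A linear space $V$ of real functions on $X^U$ \emph{covers} $U$ if every section at $U$ is a union of sets whose indicator functions lie in $V$. Let $K(U)$ be the least dimension of such a space. The \emph{cut dimension} of $r$ is $K(\ell)=\max_{|U|\le\ell}K(U)$.
\end{definition}

A \emph{tally} is a function $x\mapsto\sum_i\varphi_i(x_i)$ with $\varphi_i:X\to\{0,\dots,B\}$. We say that $r$ has \emph{$(H,d,B)$-witnesses} if there are $H$ lists of at most $d$ tallies each with the following property. Whenever $r(x)\ne o$, there is a list such that no election that agrees with $x$ on the tallies in this list has outcome $o$.

\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(a)] $K(U)$ is at most the real rank of $A_U$.
\item[(b)] $K(U)\le 2^s$ if the ones of $A_U$ are a union of $2^s$ rectangles. This is the case if Bob can learn the outcome through a deterministic protocol of $s$ bits.
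\item[(c)] If $r$ has $(H,d,B)$-witnesses, then $K(\ell)\le H(B\ell+1)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take the column space. For (b), take the span of the indicators of the row sets of the rectangles. A protocol gives one rectangle for each transcript: if $R\times R'$ is the set of inputs with that transcript, take the rows in $R$ and the columns $(o,y)$ such that $y\in R'$ and Bob's answer is not $o$.

For (c), each list partitions $X^U$ into at most $(B|U|+1)^d$ classes, according to the contribution of $U$ to its tallies. If $\alpha\in Z_{o,y}$, then the class of $\alpha$ under the list that witnesses $r(\alpha,y)\ne o$ is contained in $Z_{o,y}$. Take the span of the indicators of all classes.
\end{proof}

As an example, suppose that the outcome is the set of alternatives of highest score among $N$ alternatives, and that every score is a tally. If $r(x)\neq o$, then either some $w\in o$ scores less than another alternative, or some $z\notin o$ scores at least as much as some $w\in o$. Two scores show this, so the rule has $(N^2,2,B)$-witnesses. In particular, approval voting has $K(\ell)\le m^2(\ell+1)^2$.

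\subsection{John's Theorem}

Besides Hoeffding's inequality, we use one classical result.

\begin{theorem}[John \cite{John}]\label{thm:john}
Every real normed space $(V,\|\cdot\|)$ of finite dimension $K$ has an inner product such that $\|f\|^2\le\langle f,f\rangle\le K\|f\|^2$ for all $f\in V$.
\end{theorem}

\section{Sample Complexity Lower Bounds}\label{sec:lb}

We first determine the best bound in terms of cut dimension that one can hope for. The argument is a standard second moment computation. A bound of the same order for winner prediction appears in~\cite{BD}.

\begin{theorem}\label{thm:lb}
Let $m\ge2$ and $\eps\le\frac1{12}$. For infinitely many $n$, the $(0,\eps,\frac13)$--MoV problem for approval voting needs at least $\frac1{144\eps^2}\ln\frac{m+3}4$ samples.
\end{theorem}

\begin{proof}
Fix a rational $\gamma\in[5\eps,6\eps]$. Under the distribution $P_0$, a ballot approves candidates independently, candidate $m$ with probability $\frac12+\gamma$ and every other one with probability $\frac12$. For $1\le j<m$, the distribution $P_j$ raises the probability of candidate $j$ to $\frac12+\gamma$ as well. For infinitely many $n$ there are elections with exactly these ballot frequencies. The margin is at least $\gamma n/2\ge2.5\eps n$ for $P_0$. It is $1$ for every other $P_j$, since two candidates tie.

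Suppose that an estimator uses $q$ samples, with $q$ below the stated bound. For large $n$ it distinguishes $P_0$ from a uniformly chosen $P_j$, $j\geq1$, with error at most $\frac13$. As $n$ grows, its samples converge in distribution to independent ones. Hence $P_0^{q}$ and $P=\frac1{m-1}\sum_{j\ge1}P_j^{q}$ have total variation distance at least $\frac14$, and so $\chi^2(P\|P_0^q)\ge\frac14$.

Under $P_0^q$, the likelihood ratios of the $P_j^q$ are independent, with mean $1$ and second moment $(1+4\gamma^2)^q$. Therefore
\[\frac14\le\chi^2(P\|P_0^q)=\frac{(1+4\gamma^2)^q-1}{m-1}\le\frac{e^{144\eps^2q}-1}{m-1},\]
which contradicts the choice of $q$.
\end{proof}

For $\eps\ge1/m$ and $\ell$ polynomial in $m$, approval voting has $\log K(\ell)=O(\log m)$. So the term $\eps^{-2}\log K$ in our upper bounds cannot be reduced by more than a constant factor. The term $\eps^{-2}\log\frac1\delta$ is necessary for small $\delta$ by \cite[Corollary 1]{DN}.

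Next we show that randomized protocols give no bound. The rule is a variant of the set parity function of~\cite{FMSSS}.

\begin{theorem}\label{thm:rand}
Let $n>10$ be even and $|X|\ge n$. There is an anonymous rule whose outcome has a public coin protocol of $O(1)$ bits for every division of the votes, and for which $(0,\frac15,\frac13)$--MoV needs $\Omega(\sqrt n)$ samples.
\end{theorem}

\begin{proof}
Let the outcome record whether every ballot is cast an even number of times. Alice and Bob can decide this by a randomized equality test on their vectors of parities.

An election with $n$ distinct ballots has margin at least $n/2$. Now choose half of these ballots at random and cast each of them twice. This election has margin $1$. A sample of $q$ of its votes contains a repetition with probability at most $\binom q2/(n-1)$. Given that it contains none, it is distributed like a sample from the first election. An estimator must distinguish the two cases, so $\binom q2/(n-1)\ge\frac13$.
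\end{proof}

\section{Sampling Based Algorithms}\label{sec:alg}

Both algorithms build a complete election $\hat x$ from the sample and return $M(\hat x)$. In the analysis we divide the unsampled voters into random blocks as large as the sample, and turn $x$ into $\hat x$ one block at a time. Replacing $\ell$ votes could move the margin by $\ell$. We show that our replacements move it by only about $\sqrt{\ell\log K}$, whatever the other votes are at that moment.

\subsection{Structural Lemmas}

The largest possible effect of replacing $\alpha\in X^U$ by $\beta\in X^U$ is
\[\Delta_U(\alpha,\beta)=\max_y\Delta\big((\alpha,y),(\beta,y)\big).\]
For a space $V$ of functions on $X^U$ that contains the indicator of some nonempty set, define
\[\rho_V(\alpha,\beta)=\max\big\{|\dist(\alpha,F)-\dist(\beta,F)|:F\ne\emptyset,\ \mathbf 1_F\in V\big\}.\]
Both are pseudometrics on $X^U$.

\begin{lemma}\label{lem:exchange}
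If $V$ covers $U$, then $\Delta_U\le\rho_V$.
\end{lemma}

\begin{proof}
Fix $\alpha,\beta,y$, and $o$. Let $(\alpha',y')$ be an election nearest to $(\alpha,y)$ among those whose outcome is not $o$. There is a set $F$ with $\alpha'\in F\subseteq Z_{o,y'}$ and $\mathbf 1_F\in V$. No election in $F\times\{y'\}$ has outcome $o$, so
\begin{align*}
M_o(\beta,y)&\le\dist(\beta,F)+\dist(y,y')\\
&\le\rho_V(\alpha,\beta)+\dist(\alpha,\alpha')+\dist(y,y')=\rho_V(\alpha,\beta)+M_o(\alpha,y).
\end{align*}
The same holds with $\alpha$ and $\beta$ exchanged.
\end{proof}

For each fixed $F$, the distance from a random block to $F$ is concentrated. However, a space of dimension $K$ can contain $2^K$ indicator functions, so a union bound gives only $\sqrt{\ell K}$. To obtain $\sqrt{\ell\log K}$, we encode all these distances in one positive definite $K\times K$ matrix and show that the matrix is concentrated. We write $\preceq$ for the positive semidefinite order.

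\begin{lemma}\label{lem:matrix}
For $\sigma\in\{\pm1\}^t$, let $G(\sigma)$ be a positive definite matrix. Suppose that $G(\sigma)\preceq e^aG(\sigma')$ whenever $\sigma$ and $\sigma'$ differ in one sign. Then, for uniform $\sigma$,
\[\E[G^{-1}]\preceq e^{a^2t/4}\,(\E G)^{-1}.\]
\end{lemma}

\begin{proof}
Put $\kappa=e^{a^2/4}$. Let $G_+$ and $G_-$ be positive definite with $e^{-a}G_+\preceq G_-\preceq e^aG_+$. We claim that
\begin{equation}\label{eq:two}
\frac{G_+^{-1}+G_-^{-1}}2\preceq\kappa\Big(\frac{G_++G_-}2\Big)^{-1}.
\end{equation}
The hypothesis and the claim are invariant under $G_\pm\mapsto P^{\mathsf T}G_\pm P$ for invertible $P$. We may therefore assume that $G_+=I$ and that $G_-$ is diagonal. Each diagonal entry $u$ lies in $[e^{-a},e^a]$, and
\[\frac{1+u^{-1}}2\cdot\frac{1+u}2=\frac{2+u+u^{-1}}4\le\cosh^2\frac a2\le\kappa.\]
This proves~\eqref{eq:two}.

We now use induction on $t$. The case $t=0$ is trivial. Let $G_\pm=\E[G\mid\sigma_t=\pm1]$. By averaging the hypothesis, $e^{-a}G_+\preceq G_-\preceq e^aG_+$. By induction, $\E[G^{-1}\mid\sigma_t=\pm1]\preceq\kappa^{t-1}G_\pm^{-1}$. Average these two inequalities and apply~\eqref{eq:two}.
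\end{proof}

\begin{lemma}\label{lem:conc}
Let $\dim V=K$. Let $\alpha:\{\pm1\}^t\to X^U$ be a map such that flipping one sign changes at most $b$ coordinates. Then, for uniform $\sigma$ and every $\theta>0$,
\[\E\exp\big(\theta\rho_V(\alpha(\sigma),\alpha(-\sigma))\big)\le2K^2\exp(\theta^2b^2t).\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:john} to $V$ with the supremum norm, and use the resulting inner product throughout. For $\beta\in X^U$ and an integer $h\ge0$, let $N_h(\beta)$ be the subspace of functions in $V$ that vanish at every point within distance $h$ of $\beta$. Let $Q_h(\beta)$ be the orthogonal projection onto $N_h(\beta)^\perp$. Put $\lambda=2\theta$ and
\[G_\beta=(1-e^{-\lambda})\sum_{h\ge0}e^{-\lambda h}Q_h(\beta).\]
This operator is positive definite, because $Q_h(\beta)=I$ for $h\ge|U|$.

First, $G_\beta$ changes slowly with $\beta$. If $\dist(\beta,\beta')=j$, then $N_{h+j}(\beta')\subseteq N_h(\beta)$, and so $Q_h(\beta)\preceq Q_{h+j}(\beta')$. Summing over $h$ gives
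\begin{equation}\label{eq:lip}
G_\beta\preceq e^{\lambda\dist(\beta,\beta')}G_{\beta'}.
\end{equation}

Second, $G_\beta$ records the distances from $\beta$. Let $f=\mathbf 1_F\in V$ with $F\neq\emptyset$. If $h<\dist(\beta,F)$, then $f\in N_h(\beta)$ and $Q_h(\beta)f=0$. Suppose that $h\ge\dist(\beta,F)$. The function $f-Q_h(\beta)f$ lies in $N_h(\beta)$, so $Q_h(\beta)f$ takes the value $1$ at a point of $F$ nearest to $\beta$. By the choice of the inner product,
\[1\le\langle Q_h(\beta)f,Q_h(\beta)f\rangle=\langle f,Q_h(\beta)f\rangle\le\langle f,f\rangle\le K.\]
Summing over $h$ gives
\[e^{-\lambda\dist(\beta,F)}\le\langle f,G_\beta f\rangle\le Ke^{-\lambda\dist(\beta,F)}.\]
Consequently, for all $\beta$ and $\beta'$,
\[e^{\lambda(\dist(\beta,F)-\dist(\beta',F))}\le K\frac{\langle f,G_{\beta'}f\rangle}{\langle f,G_\beta f\rangle}\le K\tr(G_\beta^{-1}G_{\beta'}).\]
The last step holds because the quotient is at most the largest eigenvalue of the positive definite operator $G_\beta^{-1/2}G_{\beta'}G_\beta^{-1/2}$. The right side does not depend on $F$, so
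\begin{equation}\label{eq:trace}
e^{\lambda\rho_V(\beta,\beta')}\le K\tr(G_\beta^{-1}G_{\beta'})+K\tr(G_{\beta'}^{-1}G_\beta).
\end{equation}

Now write $G(\sigma)=G_{\alpha(\sigma)}$ and $\rho(\sigma,\tau)=\rho_V(\alpha(\sigma),\alpha(\tau))$, and let $\tau$ be an independent copy of $\sigma$. By~\eqref{eq:lip}, Lemma~\ref{lem:matrix} applies with $a=\lambda b$. Hence
\[\E\tr\big(G(\sigma)^{-1}G(\tau)\big)=\tr\big(\E[G^{-1}]\,\E G\big)\le Ke^{\theta^2b^2t}.\]
With~\eqref{eq:trace}, this gives $\E e^{2\theta\rho(\sigma,\tau)}\le2K^2e^{\theta^2b^2t}$. The pair $(\tau,-\sigma)$ has the same distribution as $(\sigma,\tau)$. The triangle inequality and the Cauchy--Schwarz inequality therefore give
\[\E e^{\theta\rho(\sigma,-\sigma)}\le\E\big[e^{\theta\rho(\sigma,\tau)}e^{\theta\rho(\tau,-\sigma)}\big]\le\E e^{2\theta\rho(\sigma,\tau)}.\qedhere\]
\end{proof}

All blocks are compared with the same sample, so their errors are dependent. The next lemma adds them up without a union bound, which would introduce a dependence on $n$.

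\begin{lemma}\label{lem:sum}
Let $D_1,\dots,D_J$ be random variables with $\E e^{\theta D_j}\le2K^2e^{\theta^2b^2\ell}$ for all $j$ and all $\theta>0$. Then, with probability at least $1-\delta$,
\[\sum_jD_j\le2Jb\sqrt{\ell\ln(2K^2/\delta)}.\]
\end{lemma}

\begin{proof}
By convexity, the average $\bar D$ satisfies the same moment bound. Markov's inequality with $\theta=u/(2b^2\ell)$ gives $\Pr[\bar D>u]\le2K^2e^{-u^2/(4b^2\ell)}$. Take $u=2b\sqrt{\ell\ln(2K^2/\delta)}$.
\end{proof}

\subsection{Anonymous Voting Rules}

The \emph{repeated sample} of size $\ell$ is the election $\hat x$ obtained by drawing $\ell$ votes without replacement and repeating them cyclically until there are $n$ votes.

\begin{theorem}\label{thm:anon}
Let $r$ be anonymous and $1\le\ell\le n$. For every election $x$, the repeated sample of size $\ell$ satisfies, with probability at least $1-\delta$,
\[\Delta(x,\hat x)\le2n\sqrt{\frac{\ln(2K(\ell)^2/\delta)}\ell}.\]
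In particular, $M(\hat x)$ solves $(0,\eps,\delta)$--MoV if $\ell\ge\frac4{\eps^2}\ln\frac{2K(\ell)^2}\delta$.
\end{theorem}

\begin{proof}
Order the voters uniformly at random, let $v=(v_1,\dots,v_n)$ be their votes in this order, and take the first $\ell$ as the sample. By anonymity, $\Delta(x,v)=0$. Divide the positions $\ell+1,\dots,n$ into consecutive blocks $S_1,\dots,S_J$ of size $\ell$, the last possibly shorter. Then $J\le n/\ell$. Put
\[D_j=\Delta_{S_j}\big(v_{S_j},(v_1,\dots,v_{|S_j|})\big).\]
Overwriting the blocks one at a time turns $v$ into $\hat x$, so $\Delta(v,\hat x)\le\sum_jD_j$.

Fix $j$ and let $t=|S_j|$. For $i\le t$, pair the voter in position $i$ with the voter in the $i$th position of $S_j$. Condition on this sequence of unordered pairs. Which member of each pair lies in $S_j$ is then given by a uniform $\sigma\in\{\pm1\}^t$. Let $\alpha(\sigma)=v_{S_j}$. Flipping one sign changes at most one coordinate, and $\alpha(-\sigma)=(v_1,\dots,v_t)$.

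Apply Lemmas~\ref{lem:exchange} and~\ref{lem:conc} with a space of least dimension that covers $S_j$, and average over the conditioning. We get $\E e^{\theta D_j}\le2K(\ell)^2e^{\theta^2\ell}$. Lemma~\ref{lem:sum} with $b=1$ gives the bound on $\Delta$, and~\eqref{eq:delta} gives the last assertion.
\end{proof}

The same estimator gives a risk limiting audit that needs no prior estimate of the margin.

\begin{corollary}
Let $r$ be anonymous, and let $E_j$ be the bound of Theorem~\ref{thm:anon} for $\ell=2^j$ and failure probability $\delta/(j(j+1))$. For $j=1,2,\dots$, extend the sample to $2^j$ votes, and stop and announce $r(\hat x)$ if $M(\hat x)>E_j$. If $2^j\ge n$, count all votes instead. With probability at least $1-\delta$, the announced outcome is correct and the procedure stops no later than the first $j$ with $E_j<M(x)/2$.
\end{corollary}

\begin{proof}
With probability at least $1-\delta$, we have $\Delta(x,\hat x)\le E_j$ at every stage. Both assertions then follow from~\eqref{eq:delta}.
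\end{proof}

\subsection{Arbitrary Voting Rules}

Without anonymity, a sampled vote cannot be copied to another voter, because the same ballot may have a quite different effect there. We compare effects instead. Fix any ballot $*\in X$ as a default, and suppose that the sampled voters and a random block of other voters all cast it. Restoring the true votes of the sample then has almost the same effect as restoring the true votes of the block. We know the first effect, so we can look for votes for the block that reproduce it.

\medskip\noindent\textbf{Algorithm.}
\begin{enumerate}
\item Order the voters uniformly at random. Let $T$ be the first $\ell$ voters, and read $x_T$. Divide the other voters into consecutive blocks $S_1,\dots,S_J$ of size $\ell$, the last possibly shorter.
\item Let $T_j$ be the first $|S_j|$ voters of $T$, and let $U_j=T_j\cup S_j$. For $z\in X^{S_j}$, define
\[\mathrm{loss}_j(z)=\Delta_{U_j}\big((*_{T_j},z),\ (x_{T_j},*_{S_j})\big),\]
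where $*_S$ assigns the ballot $*$ to every voter in $S$.
\item Let $\hat x_T=*_T$, and let each $\hat x_{S_j}$ minimize $\mathrm{loss}_j$. Return $M(\hat x)$.
\end{enumerate}
The function $\Delta_{U_j}$ depends only on the rule and on $U_j$. So the algorithm reads no vote outside $T$.

\begin{theorem}\label{thm:general}
Let $r$ be any voting rule and $1\le\ell\le n$. For every election $x$, with probability at least $1-\delta$,
\[\Delta(x,\hat x)\le\ell+8n\sqrt{\frac{\ln(2K(2\ell)^2/\delta)}\ell}.\]
In particular, the algorithm solves $(0,\eps,\delta)$--MoV if $\frac{256}{\eps^2}\ln\frac{2K(2\ell)^2}\delta\le\ell\le\frac{\eps n}2$.
\end{theorem}

\begin{proof}
Let $D_j=\mathrm{loss}_j(x_{S_j})$. By the triangle inequality and the choice of $\hat x_{S_j}$,
\[\Delta_{U_j}\big((*_{T_j},x_{S_j}),(*_{T_j},\hat x_{S_j})\big)\le\mathrm{loss}_j(x_{S_j})+\mathrm{loss}_j(\hat x_{S_j})\le2D_j.\]
Starting from $x$, first change all votes in $T$ to $*$. This step has $\Delta$-length at most $\ell$. Then replace $x_{S_j}$ by $\hat x_{S_j}$ for $j=1,\dots,J$. The votes in $T$ remain equal to $*$, so step $j$ has $\Delta$-length at most $2D_j$. We end at $\hat x$, and hence
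\[\Delta(x,\hat x)\le\ell+2\sum_jD_j.\]

Fix $j$. Pair the $i$th voter of $T_j$ with the $i$th voter of $S_j$, and condition on this sequence of unordered pairs. This fixes $U_j$, and with it a covering space of dimension at most $K(2\ell)$. Which member of each pair lies in $S_j$ is given by a uniform sign vector $\sigma$. Let $\alpha(\sigma)\in X^{U_j}$ give that member its true vote and give its partner the ballot $*$. Then
\[\alpha(\sigma)=(*_{T_j},x_{S_j}),\qquad\alpha(-\sigma)=(x_{T_j},*_{S_j}),\]
and flipping one sign changes at most two coordinates. By Lemmas~\ref{lem:exchange} and~\ref{lem:conc}, $\E e^{\theta D_j}\le2K(2\ell)^2e^{4\theta^2\ell}$. Apply Lemma~\ref{lem:sum} with $b=2$ and $J\le n/\ell$.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose that $K(U)\le2^s$ for every $U$, for instance by part (a) or (b) of Lemma~\ref{lem:K}. Let $\ell_0=\lceil(6s+4\ln\frac2\delta)/\eps^2\rceil$. The sample complexity of $(0,\eps,\delta)$--MoV is at most $\ell_0$ if the rule is anonymous. For an arbitrary rule it is at most $64\ell_0$ if $n\ge128\ell_0/\eps$, and at most $128\ell_0/\eps$ for every $n$.
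\end{corollary}

\begin{proof}
We have $4\ln(2\cdot4^s/\delta)\le6s+4\ln\frac2\delta$. Apply Theorem~\ref{thm:anon} or Theorem~\ref{thm:general}, and read all votes when $n$ is too small for the theorem to apply.
\end{proof}

The proofs use only that the sets $\{z:r(z)\ne o\}$ are nonempty and, in Theorem~\ref{thm:anon}, invariant under permutations. They apply unchanged to a single nonempty set $W\subseteq X^n$, with the sections $\{\alpha:(\alpha,y)\in W\}$. Thus, if membership in $W$ has nondeterministic communication complexity or log-rank at most $s$ for every partition of the coordinates, the bounds of Corollary~\ref{cor:main} hold for estimating $\dist(x,W)$ within $\eps n$. This gives a sample based tolerant tester for every such property. In elections, it covers the cost of bribing a given candidate to victory.

\subsection{Common Voting Rules}

\begin{corollary}\label{cor:tally}
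If $r$ has $(H,d,B)$-witnesses, then $(0,\eps,\delta)$--MoV can be solved with
\[\ell=O\Big(\frac1{\eps^2}\Big(\log H+d\log\frac{Bd}\eps+\log\frac1\delta\Big)\Big)\]
samples, provided that $r$ is anonymous or $\ell\le\eps n/2$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:K}(c), the lower bounds on $\ell$ in both theorems hold if $\ell\ge512\eps^{-2}\ln(2H^2/\delta)$ and $\ell\ge1024\eps^{-2}d\ln(2B\ell+1)$. The second inequality holds for all $\ell$ above a constant multiple of $\eps^{-2}d\log(Bd/\eps)$.
\end{proof}

The lower rows of Table~\ref{tab} follow from these witnesses.

\medskip\noindent\textbf{Pairwise rules and weighted votes.} If the outcome is any function of $d$ fixed tallies, then one list is enough. For a function of the pairwise majority margins, $d=\binom m2$ and $B=1$.

\medskip\noindent\textbf{Elimination rules.} Consider instant runoff with ties broken by a fixed order of the candidates. For each elimination order, list the first place counts of the remaining candidates in every round. An election that agrees with $x$ on the list for the elimination order of $x$ has the same elimination order, by induction on the rounds. So $H=m!$, $d\le m^2$, and $B=1$. For the Coombs rule, list the last place counts too.

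A multi-seat single transferable vote (STV) count has $O(m)$ stages. Each stage elects a candidate, excludes one, or transfers the votes of one after changing their weights, as the tallies so far dictate. If the weights are rounded to a fixed number of decimals, there are only constantly many maps from old weights to new weights. The same induction then gives $H=m^{O(m)}$, $d=O(m^2)$, and $B=O(1)$.

\medskip\noindent\textbf{Committee rules.} Chamberlin--Courant and proportional approval voting return the committees of highest score among at most $m^k$ committees. After scaling, the scores are tallies with $B\le m$ and $B\le k\cdot k!$ respectively. The example after Lemma~\ref{lem:K} gives $H\le m^{2k}$ and $d=2$.

\section{Sample Complexity Independent of $m$ and $n$}\label{sec:char}

A small cut dimension is sufficient for estimation, but it is not necessary. Plurality needs only $O(\eps^{-2}\log\frac1\delta)$ samples~\cite{DN}, although its cut dimension grows with $m$. To obtain an equivalence, we let Alice and Bob approximate, and we do not charge them for naming ballots that nobody casts.

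\begin{definition}
For $k\ge2$, let $C(k,\eta)$ be the least $s$ with the following property. For every $Y\subseteq X$ with $|Y|\le k$ and every $U\subseteq[n]$, there is a deterministic protocol of at most $s$ bits, on inputs $\alpha\in Y^U$ and $y\in Y^{[n]\setminus U}$, whose transcript determines $M(\alpha,y)$ within $\eta n$.
\end{definition}

The margin here is the usual one, so changed votes may use any ballot in $X$.

\begin{theorem}\label{thm:char}
Let $r$ be anonymous, and let $\Lambda\ge1$ and $a\ge1$.
\begin{enumerate}
\item[(a)] If $C(k,\eta)\le\Lambda(\frac{\log k}\eta)^a$ for all $k$ and $\eta$, then the margin of a repeated sample solves $(0,\eps,\delta)$--MoV with
$O_a\big(\Lambda\eps^{-a-2}\log^a\frac\Lambda\eps+\eps^{-2}\log\frac1\delta\big)$ samples.
\item[(b)] If $(0,\eps,\frac13)$--MoV can be solved with $\Lambda\eps^{-a}$ samples for all $\eps$, then $C(k,\eta)=O_a\big(\Lambda^2(\frac{\log k}\eta)^{2a}\big)$.
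\end{enumerate}
In particular, a family of anonymous rules has sample complexity $\mathrm{poly}(1/\eps)$, independent of $m$ and $n$, if and only if it has $C(k,\eta)\le\mathrm{poly}(\log k,1/\eta)$, independent of $m$ and $n$.
\end{theorem}

Since $\Lambda$ may depend on $m$, the theorem likewise characterizes polylogarithmic and polynomial dependence on $m$. An approximate protocol loses $\eta n$ each time it is used, so we can no longer afford $n/\ell$ replacements. We instead halve the number of voters represented at each step.

Let $v=(v_0,\dots,v_{n-1})$ list the votes of $x$ in a uniformly random order of the voters. Define the election $v^{(L)}$ by $v^{(L)}_p=v_{p\bmod L}$. This is the repeated sample of size $L$ when $L\le n$, and it equals $v$ when $L\ge n$.

\begin{lemma}\label{lem:halve}
Let $L<n$ and $s=C(2L,\eta)$. With probability at least $1-\delta$,
\[|M(v^{(2L)})-M(v^{(L)})|\le2\eta n+2n\sqrt{\frac{\ln(2\cdot4^s/\delta)}L}.\]
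\end{lemma}

\begin{proof}
Let $U=\{p:p\bmod2L\ge L\}$ and $t=\min\{L,n-L\}$. For $0\le i<t$, pair the voters in positions $i$ and $L+i$. Condition on these unordered pairs and on the voters in all other positions. The orientations of the pairs form a uniform $\sigma\in\{\pm1\}^t$. The set $Y=\{v_0,\dots,v_{L+t-1}\}$ is now fixed and has at most $2L$ elements. Take the protocol for $Y$ and $U$. Let $V$ be spanned by the indicators of Alice's sides of its at most $2^s$ rectangles.

The elections $v^{(2L)}$ and $v^{(L)}$ have the same part $y$ outside $U$. Let $\alpha(\sigma)$ be the part of $v^{(2L)}$ on $U$. Then the part of $v^{(L)}$ on $U$ is $\alpha(-\sigma)$. Sign $i$ affects only the positions $L+i,3L+i,5L+i,\dots$ of $U$, and there are at most $n/L$ of them. By Lemmas~\ref{lem:conc} and~\ref{lem:sum}, with probability at least $1-\delta$,
\[\rho:=\rho_V(\alpha(\sigma),\alpha(-\sigma))\le\frac{2n}L\sqrt{L\ln(2\cdot4^s/\delta)}.\]

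Let $R\times R'$ be the rectangle that contains $(\alpha(\sigma),y)$. Since $\dist(\alpha(\sigma),R)=0$, some $\beta\in R$ lies within distance $\rho$ of $\alpha(-\sigma)$. The election $(\beta,y)$ has the same transcript as $v^{(2L)}$, so their margins differ by at most $2\eta n$. It is within distance $\rho$ of $v^{(L)}$, so by~\eqref{eq:delta} their margins differ by at most $\rho$.
\end{proof}

\begin{lemma}\label{lem:protocol}
If $r$ is anonymous, $\eps\le\frac14$, and $(0,\eps,\frac13)$--MoV can be solved with $q$ samples, where $1\le q\le n$, then
\[C(k,2\eps)=O\big(q\log k\,(q\log k+\log\tfrac1\eps)\big).\]
\end{lemma}

\begin{proof}
As noted in Section~\ref{sec:prelim}, we may assume that the estimator receives a sequence $w$ of $q$ votes drawn without replacement. For integers $1\le j\le1/\eps$, let $h_j(w)$ be the probability that its output on $w$ is at least $j\eps n$. Then $\E h_j(w)\ge\frac23$ if $j\eps n\le M(x)-\eps n$, and $\E h_j(w)\le\frac13$ if $j\eps n>M(x)+\eps n$.

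Suppose that Bob knows each $\E h_j(w)$ within $\frac17$. He announces the largest $j$ whose estimate is at least $\frac12$, or $j=0$ if there is none. Then $j\eps n\le M(x)+\eps n$ and $(j+1)\eps n>M(x)-\eps n$. So $j\eps n$ is within $2\eps n$ of $M(x)$.

It remains to give Bob these estimates. The sequence $w$ can be assembled from three independent objects: the pattern that says which draws come from $U$, a sequence of $\min\{q,|U|\}$ of Alice's votes, and a sequence $\zeta$ of $\min\{q,n-|U|\}$ of Bob's votes. Both sequences are drawn without replacement. Let $\xi$ consist of the first two objects, and write $w=w(\xi,\zeta)$. Alice knows the distribution of $\xi$, and a value of $\xi$ takes $O(q\log k)$ bits.

There are at most $k^q/\eps$ pairs $(j,\zeta)$ over all possible inputs of Bob. By Hoeffding's inequality and a union bound, there is a list $\xi_1,\dots,\xi_N$ with $N=O(q\log k+\log\frac1\eps)$ such that
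\[\Big|\frac1N\sum_{i=1}^Nh_j(w(\xi_i,\zeta))-\E_\xi h_j(w(\xi,\zeta))\Big|\le\frac17\quad\text{for all }j\text{ and }\zeta.\]
Alice sends the lexicographically first such list. Bob averages over the distribution of $\zeta$, which he knows exactly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Part (b) follows from Lemma~\ref{lem:protocol} with $\eps=\eta/2$.

For part (a), apply Lemma~\ref{lem:halve} for every $j\ge0$ with $2^j\ell<n$, using
\[L_j=2^j\ell,\qquad\eta_j=\frac\eps{8(j+1)^2},\qquad\delta_j=\frac\delta{2^{j+1}}.\]
Then $\sum_j2\eta_j<\eps/2$ and $\sum_j\delta_j\le\delta$. Since $\log(2L_j)\le(j+1)\log(2\ell)$, we have
\[s_j:=C(2L_j,\eta_j)\le\Lambda\big(8(j+1)^3\log(2\ell)/\eps\big)^a.\]
The differences telescope from $M(v^{(\ell)})$ to $M(v)=M(x)$. So, with probability at least $1-\delta$,
\begin{align*}
\frac{|M(x)-M(v^{(\ell)})|}n&\le\frac\eps2+2\sum_{j\ge0}\sqrt{\frac{2s_j+j+2+\ln(1/\delta)}{2^j\ell}}\\
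&\le\frac\eps2+O_a\Bigg(\sqrt{\frac{\Lambda\eps^{-a}\log^a(2\ell)+\ln(1/\delta)}\ell}\Bigg).
\end{align*}
The last term is at most $\eps/2$ for some $\ell$ of the stated order. If this $\ell$ exceeds $n$, we sample all the votes.
\end{proof}

\section{Conclusion}\label{sec:con}

Every voting rule that can be counted with little communication has a margin of victory that can be estimated from few samples. For anonymous rules, an approximate form of this condition is also necessary. Several questions remain. We do not know whether the additive term $\ell$ in Theorem~\ref{thm:general} can be removed, which would give the optimal bound for small electorates without anonymity. Our characterization does not cover rules that are not anonymous, or sample sizes that grow faster than every polynomial in $1/\eps$. Finally, it would be useful to have a general condition under which the estimate can also be computed in polynomial time.

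\end{document}
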